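# A Turán theorem for the maximum k-balanced subgraph of a signed graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signed graph is $k$-balanced when its vertices split into at most $k$ clusters, with every positive edge inside a cluster and every negative edge between two clusters. We ask how large a $k$-balanced induced subgraph can be guaranteed in a simple signed graph with $n$ vertices and average degree at most $d$. The earlier bounds known to us guarantee about $2n/d$ vertices, however large $k$ is. We prove that, for every fixed $k$, the answer is $(1+o(1))kn/d$ as $d\to\infty$. For fixed $k$ we also determine the asymptotic worst case for every proportion of negative edges, and we give a randomized linear-time local search that attains the lower bound in expectation, to any fixed accuracy. The formula remains valid for $k=o(\sqrt{\ell})$, where $\ell=\ln d/\ln\ln d$, but not for all $k$. If no triangle has exactly one negative edge, the worst case has order $\min\{k,\ell\}\,n/d$ for every $k$. For general signed graphs and unrestricted $k$, we place its order between $\sqrt{\ell}\,n/d$ and $\ell\,n/d$.

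*Keywords:* Signed graph; Balanced graph; Graph partition; Turán's theorem; Local search.

## 1. Introduction

Let $G=(V,E,s)$ be a signed graph with $n$ vertices and $m$ edges, where $s:E\to\{+,-\}$ gives the signs. All signed graphs in this paper are simple. In particular, no two vertices are joined by both a positive and a negative edge. For an integer $k\ge1$, we call $G$ *$k$-balanced* if $V$ splits into at most $k$ *clusters* so that an edge is positive exactly when its ends lie in the same cluster. We call $G$ *clusterable* if it is $k$-balanced for some $k$. As in Figueiredo, Frota and Labbé [9], $v(G,k)$ denotes the largest number of vertices in a $k$-balanced induced subgraph of $G$.

A *bad triangle* is a triangle with exactly one negative edge. A clusterable signed graph contains none. We study the following quantities.

**Definition 1.1** ($k$-balanced ratio)**.** Let $\rho_k(d)$ be the infimum of $v(G,k)/n$ over all signed graphs of average degree at most $d$. Let $\rho^*_k(d)$ be the same infimum over those with no bad triangle. Let $\rho_k(d^+,d^-)$ be the infimum over all signed graphs of average positive degree at most $d^+$ and average negative degree at most $d^-$.

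Balance with two clusters goes back to Cartwright and Harary [5], and Davis [7] allowed any number of clusters. Applications and algorithms for $v(G,2)$ are described in [8]. The general case was treated in [9], which gives a branch-and-cut algorithm and a local search heuristic. That paper closes by proposing $v(G,k)$ as a measure of structural balance and asking for better heuristics. Both aims need a baseline: how much balance is present regardless of the signs, and how much does an additional cluster guarantee?

For two clusters and the number of edges kept, such a baseline is given by Poljak and Turzík [12]. For $v(G,k)$ we know of three general bounds. Let $d^+$ and $d^-$ be the average positive and negative degrees of $G$, and let $d=d^++d^-$.

- A set spanning no negative edge is 1-balanced [9, Proposition 2.1]. Turán's theorem (see [4]) therefore gives $v(G,k)\ge n/(d^-+1)$.
- Signed forests are 2-balanced. For $k\ge2$, a theorem of Alon, Kahn and Seymour [3] therefore gives $v(G,k)\ge\sum_u\min\{1,2/(\deg(u)+1)\}$.
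- Solutions are the stable sets of the *conflict graph* on $V\times\{1,\dots,k\}$, which joins incompatible assignments of vertices to clusters. Turán's theorem gives $v(G,k)\ge kn/((k-1)d^++d^-+k)$.

For a regular graph with as many positive as negative edges, all three are about $2n/d$, whatever $k$ is. On the other hand, disjoint all-negative cliques show that one cannot guarantee more than $kn/d$. Our main result says that, for fixed $k$, these cliques are asymptotically the worst case.

**Theorem 1.2.** *For every $k\ge1$ and $0<\varepsilon<1$ there is $d_0$, with $\ln d_0=O(k^2\varepsilon^{-4}\ln(2k/\varepsilon))$, such that every signed graph $G$ of average degree $d$ satisfies*

$$v(G,k)\ \ge\ (1-\varepsilon)\sum_{u\in V}\frac{k}{\deg(u)+d_0}\ \ge\ (1-\varepsilon)\frac{kn}{d+d_0}. \tag{1}$$

*For signed graphs with no bad triangle, one can take $\ln d_0=O(k\varepsilon^{-2}\ln(2k/\varepsilon))$. For fixed $k$ and $\varepsilon$, a randomized algorithm running in time $O(n+m)$ returns a $k$-balanced induced subgraph whose expected order is at least the middle term of (1).*

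This determines the worst case for every proportion of signs. It changes form when a fraction $1/k$ of the edges is negative.

**Theorem 1.3.** *Fix $k$. As $d^-\to\infty$, uniformly in $d^+\ge0$,*

$$\rho_k(d^+,d^-)=(1+o(1))\max\Big\{\frac{k}{d^++d^-},\ \frac1{d^-}\Big\}.$$

In an all-negative $d$-regular graph, the guarantee $kn/(d+1)$ holds for all $k\le d+1$ [3]. With both signs present, additional clusters stop helping much earlier.

**Theorem 1.4.** *Let $\ell=\ln d/\ln\ln d$.*

*(a) As $d\to\infty$, we have $\rho_k(d)=(1+o(1))k/d$ if $k=o(\sqrt\ell)$, and $\rho_k^*(d)=(1+o(1))k/d$ if $k=o(\ell)$.*

*(b) There are absolute constants $c,C>0$ such that, for all sufficiently large $d$ and all $k\ge1$,*

$$c\min\{k,\ell\}\le d\,\rho^*_k(d)\le C\min\{k,\ell\},\qquad c\min\{k,\sqrt\ell\}\le d\,\rho_k(d)\le C\min\{k,\ell\}.$$

Unbounded gains over Turán's bound for stable sets are known for triangle-free graphs [1] and for graphs whose neighborhoods have small chromatic number [2]. They are also known for $K_r$-free graphs [13], where the optimal order for fixed $r$ was obtained recently [6, 11]. These theorems do not apply to the conflict graph, which may contain cliques of order $d$.

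Our proof assigns many more than $k$ labels to a random set of vertices, and penalizes violated edges instead of forbidding them. The central step, Lemma 3.4, shows that violated positive edges are rare even when their penalty is small. This lets a vertex change its label cheaply, which makes violated negative edges rare too.

Three ideas are borrowed. Resampling a neighborhood comes from Shearer [13] and Alon [2], and the order $\ell$ in our lower bound is the one suggested by Alon's theorem. Replacing one end of an edge by a copy of the other is a random form of Zykov's symmetrization [14]. The algorithm follows the method of locally stationary distributions of Liu, Mohanty, Raghavendra, Rajaraman and Wu [10].

We close this section with some notation. For $S\subseteq V$, the set of edges with both ends in $S$ is $E[S]$. We write $[q]=\{1,\dots,q\}$. For probability distributions $\nu$ and $\nu'$, the total variation distance is $\|\nu-\nu'\|$, and the relative entropy is $\mathrm{KL}(\nu\|\nu')=\mathbb E_\nu\ln(\nu/\nu')\ge0$.

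## 2. Reduction and penalized formulation

Fix $k$ and $\varepsilon$ until the end of Section 4, and set

$$t=\lceil10/\varepsilon\rceil,\qquad \delta=1/t,\qquad D=2kt,\qquad q=8tD,\qquad b=11\ln q .$$

We treat two settings at once.

- **(I)** $G$ is arbitrary. Put $a=tqb$ and $g=qb$.
- **(II)** $G$ has no bad triangle. Put $a=tb$ and $g=0$.

In both settings let $L=aD$ and $d_0=e^L$. Then $L=q^2b/8$ in (I) and $L=qb/8$ in (II). Hence $d_0$ is an integer power of $q$, of the size stated in Theorem 1.2. We will use the relations

$$\delta\le\tfrac1{10},\qquad q\ge1600,\qquad 2D=\delta q/4,\qquad b\le\delta a,\qquad g\le\delta a,\qquad b\le L\le q^3. \tag{2}$$

Define

$$W(G)=\frac{2(d_0n-m)}{d_0^2}.$$

The first lemma reduces the problem to graphs of bounded degree.

**Lemma 2.1** (Degree reduction)**.** *In linear time one can sample an induced subgraph $G'$ of $G$, of maximum degree at most $d_0$, such that $\mathbb E\,W(G')\ge\sum_u1/(\deg(u)+d_0)$.*

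*Proof.* Keep each vertex $u$ independently with probability $r_u=d_0/(\deg(u)+d_0)$. The expected number of edges kept is

$$\sum_{uu'\in E}r_ur_{u'}\le\frac12\sum_u\deg(u)\,r_u^2\le\frac{d_0}2\sum_ur_u .$$

So the expected value of $W$ is at least $\sum_ur_u/d_0$. Now scan the kept vertices, and delete each one whose current degree exceeds $d_0$. Every such deletion increases $W$. □

We now describe the formulation. A *point* is a pair $y=(u,i)\in V\times[q]$. It lies *over* $u$ and has *label* $i$. Two points are *adjacent* if they lie over adjacent vertices. A *configuration* $\sigma$ is a set of points with at most one over each vertex, and $S(\sigma)$ is the set of vertices it uses.

An edge of $E[S(\sigma)]$ is *wrong* if it is positive and its ends have different labels, or if it is negative and its ends have equal labels. The *cost* $\kappa(y,z)$ of two adjacent points is given by the following table.

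| | equal labels | different labels |
|---|---|---|
| positive edge | $a$ | $a+b$ |
| negative edge | $a-g+qb$ | $a-g$ |

Thus a wrong positive edge pays a surcharge $b$, and a wrong negative edge pays a surcharge $qb$. The objective function is

$$f(\sigma)=L|\sigma|-\sum_{\{y,z\}\subseteq\sigma\text{ adjacent}}\kappa(y,z).$$

The costs have three properties.

- **(C1)** Every cost is at least $(1-\delta)a$.
- **(C2)** Under independent uniform labels, the mean cost of an edge is at most $a+b\le(1+\delta)a$.
- **(C3)** If the ends of an edge have a common positive neighbor and receive equal labels, the cost is exactly $a$.

Properties (C1) and (C2) follow from (2). Property (C3) holds in (I) because $g=qb$, and in (II) because such an edge must be positive.

A configuration with few wrong edges can be turned into a feasible solution.

**Lemma 2.2** (Rounding)**.** *There is a randomized linear-time procedure that turns a configuration $\sigma$ into a $k$-balanced induced subgraph. If $\sigma$ has $r$ wrong edges, then for every $\theta\in[0,1]$ the expected order of this subgraph is at least*

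$$(2\theta-\theta^2)(|\sigma|-r)-\frac{2\theta^2}{k}\,|E[S(\sigma)]| .$$

*Proof.* Delete one end of each wrong edge, and call the remaining vertex set $S'$. Assign each label independently and uniformly to one of $k$ classes. Every positive edge of $E[S']$ now lies inside a class. Let $F$ be the graph on $S'$ formed by the negative edges that lie inside a class. Each negative edge of $E[S']$ belongs to $F$ with probability $1/k$, and every stable set of $F$ induces a $k$-balanced subgraph of $G$.

As in the proof of the Caro–Wei bound [4], order $S'$ at random and keep the vertices that precede all their neighbors in $F$. Given $F$, the expected number kept is

$$\sum_{u\in S'}\frac1{\deg_F(u)+1}\ \ge\ (2\theta-\theta^2)|S'|-2\theta^2|E(F)|,$$

because $1/x\ge2\theta-\theta^2x$ for $x>0$. Taking the expectation over $F$ finishes the proof. □

## 3. Probabilistic study

In this section $G$ is nonempty and has maximum degree at most $d_0$. Write $W=W(G)$. Then $m\le d_0n-m$ and $W\ge n/d_0$.

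Let $p=D/d_0\le1/2$. Let $\pi$ be the distribution on configurations in which each vertex is used independently with probability $p$ and receives a uniform label. Define

$$\mu(\sigma)=\pi(\sigma)e^{f(\sigma)}/Z,\qquad Z=\mathbb E_\pi e^f.$$

For a vertex $u$, the move $K_u$ resamples the configuration on $u$ and its neighbors according to $\mu$, conditioned on the rest. We write $\nu K_u$ for the distribution obtained by applying this move to a sample from $\nu$.

**Definition 3.1.** For $\eta\ge0$, a distribution $\nu$ on configurations is *$\eta$-admissible* if

$$\mathbb E_\nu f\ge\mathbb E_\pi f\qquad\text{and}\qquad\sum_{u\in V}\|\nu-\nu K_u\|\le\eta n.$$

The distribution $\mu$ is $0$-admissible, since $\mu K_u=\mu$ and $\mathbb E_\mu f-\mathbb E_\pi f=\mathrm{KL}(\mu\|\pi)+\mathrm{KL}(\pi\|\mu)$. This case suffices for inequality (1). Positive $\eta$ is needed only for the algorithm.

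Fix an $\eta$-admissible $\nu$. Unless stated otherwise, expectations refer to $\sigma\sim\nu$. Put $N=\mathbb E|\sigma|$ and $M=\mathbb E|E[S(\sigma)]|$. Let $R^+$ and $R^-$ be the expected numbers of wrong positive and wrong negative edges. The constant implied by $O(\eta n)$ depends only on $k$ and $\varepsilon$.

**Lemma 3.2** (Size and density)**.** *We have $\mathbb E_\pi f\ge0$ and*

$$N\ge(1-\delta)\Big(\frac MD+\frac{DW}2\Big). \tag{3}$$

*In particular, $M\le\delta qN/4$ and $n\le d_0N$.*

*Proof.* By (C2), $L=aD$ and $m\le d_0n-m$,

$$\frac{\mathbb E_\pi f}L\ge pn-(1+\delta)\frac{p^2m}D=\frac D{d_0^2}\big(d_0n-(1+\delta)m\big)\ge(1-\delta)\frac{DW}2 .$$

By (C1), $\mathbb E_\nu f/L\le N-(1-\delta)M/D$. Together with admissibility, these give (3). It follows that $M\le2DN=\delta qN/4$ and $N\ge W\ge n/d_0$. □

### 3.1. Relations inside a neighborhood

Let $\lambda=e^Lp/(q(1-p))=D/(q(1-p))\le1$. For a point $y$ over $u$, its *activity* in $\sigma$ is $x_y=0$ if $u\in S(\sigma)$, and otherwise

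$$x_y=\frac{\mu(\sigma\cup\{y\})}{\mu(\sigma)}=\lambda\exp\Big(-\sum_{z\in\sigma\text{ adjacent to }y}\kappa(y,z)\Big)\le1. \tag{4}$$

Put $j=q^3$ and $\beta=2j^2$. For a vertex $u$, let $I_u(\sigma)$ be the sum of $x_{z_1}\cdots x_{z_j}$ over all ordered $j$-tuples of points lying over $j$ distinct, pairwise nonadjacent neighbors of $u$. Let $A_u$ be the set of configurations that use at most $j$ neighbors of $u$ and satisfy $I_u(\sigma)\ge\beta^j/2$.

**Lemma 3.3** (Local relations)**.**

*(a) $\mathbb E\sum_yx_y=N+O(\eta n)$.*

*(b) If $\Pi$ is a fixed set of ordered pairs of adjacent points, all of the same cost $\kappa$, then*

$$\mathbb E\sum_{(y,z)\in\Pi}x_yx_z=e^{\kappa}\,\mathbb E\,|\Pi\cap(\sigma\times\sigma)|+O(\eta n).$$

*(c) $R^-\le M/q+O(\eta n)$.*

*(d) $\sum_u\nu(A_u)\le2j^{-j}n+O(\eta n)$.*

*Proof.* Fix $u$ and let $\nu'=\nu K_u$. If $\sigma$ and $\sigma'$ differ only on $u$ and its neighbors, then

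$$\nu'(\sigma')=\nu'(\sigma)\,\mu(\sigma')/\mu(\sigma). \tag{5}$$

We first derive four exact relations for $\nu'$.

For (a), let $y$ lie over $u$. Summing (5) with $\sigma'=\sigma\cup\{y\}$ over all $\sigma$ that do not use $u$ gives $\mathbb E_{\nu'}x_y=\nu'(y\in\sigma)$.

For (b), let $z$ be adjacent to $y$. Adding both points to a configuration that uses neither vertex multiplies its probability by $x_yx_ze^{-\kappa(y,z)}$. Hence $\mathbb E_{\nu'}x_yx_z=e^{\kappa(y,z)}\nu'(y,z\in\sigma)$.

For (c), condition on a set $S(\sigma)$ containing $u$ and on all labels except that of $u$. Let $h(i)$ be the total surcharge on the edges at $u$ when $u$ has label $i$. By (5), the label is $i$ with probability proportional to $e^{-h(i)}$. So the conditional mean of $h$ is at most its uniform average over $[q]$, to which each edge at $u$ contributes at most $b$. Each wrong negative edge at $u$ contributes $qb$ to $h$. Thus, under $\nu'$, the expected number of wrong negative edges at $u$ is at most $1/q$ times the expected number of edges of $E[S(\sigma)]$ at $u$.

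For (d), take $\sigma\in A_u$ and a tuple with a nonzero term in $I_u(\sigma)$. Its points are pairwise nonadjacent, so adding them multiplies $\nu'(\sigma)$ by $x_{z_1}\cdots x_{z_j}$. The resulting configuration uses at most $2j$ neighbors of $u$. It therefore arises from at most $(2j)^j$ choices of $\sigma$ and the tuple. Hence

$$\nu'(A_u)\,\beta^j/2\le\sum_{\sigma\in A_u}\nu'(\sigma)I_u(\sigma)\le(2j)^j,$$

which gives $\nu'(A_u)\le2j^{-j}$.

All the random variables in these relations are bounded in terms of $k$ and $\varepsilon$, and so is the number of relations for each $u$. Replacing $\nu'$ by $\nu$ therefore creates a total error $O(\|\nu-\nu K_u\|)$ at $u$. Summing over $u$ proves (a)–(d). □

### 3.2. Wrong positive edges

The idea of the next lemma is as follows. If wrong positive edges at a vertex are likely, then its positive neighbors have a large total activity in some single label. If these neighbors span few edges, Lemma 3.3(d) shows that the situation is rare. If they span many edges, we compare the wrong edge with an edge between two of them. By (C3), that edge is cheaper by $b$, whatever its sign.

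**Lemma 3.4** (Symmetrization)**.** $R^+\le\delta N/4+O(\eta n)$.

*Proof.* Let $\Gamma$ be the graph on the points that joins $y$ and $z$ when they lie over the ends of a positive edge and have different labels. Let $\Gamma(y)$ be the neighborhood of $y$ in $\Gamma$. For a given configuration, put

$$X_y=\sum_{z\in\Gamma(y)}x_z,\qquad Y_y=\sum_{z\in\Gamma(y):\,X_z\le X_y}x_z,\qquad T=\sum_{\{y,z\}\in\Gamma}x_yx_z=\frac12\sum_yx_yX_y .$$

By Lemma 3.3(b),

$$R^+=e^{-a-b}\,\mathbb E\,T+O(\eta n). \tag{6}$$

Every edge of $\Gamma$ is counted in $\sum_yx_yY_y$ from at least one end, so this sum is at least $T$. Call $y$ *leading* if $X_y>0$ and $Y_y\ge X_y/4$. The other points contribute at most $\frac14\sum_yx_yX_y=T/2$ to the sum.

For a leading $y$, split the points counted in $Y_y$ according to their labels. Let $B_y$ be a part of largest total activity, and let $\beta_y$ be that activity. Then

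$$\beta_y\ge\frac{Y_y}q\ge\frac{X_y}{4q},\qquad T\le2q\sum_{y\text{ leading}}x_y\beta_y. \tag{7}$$

Let $P_y$ be the sum of $x_zx_{z'}$ over all ordered pairs of adjacent points $z,z'\in B_y$. We call a leading point

- *small* if $\beta_y\le\beta$;
- *dense* if $\beta_y>\beta$ and $P_y\ge\beta_y^2/\beta$;
- *sparse* if $\beta_y>\beta$ and $P_y<\beta_y^2/\beta$.

We bound the contribution of each type to (7).

*Small points.* By Lemma 3.3(a),

$$\mathbb E\sum_{y\text{ small}}x_y\beta_y\le\beta N+O(\eta n). \tag{8}$$

*Dense points.* We claim that every point $z$ satisfies

$$\sum_{y\text{ leading}:\,z\in B_y}\frac{x_y}{\beta_y}\le4q. \tag{9}$$

Each $y$ in this sum lies in $\Gamma(z)$ and has $\beta_y\ge X_y/(4q)\ge X_z/(4q)$. If $X_z>0$, the sum is at most $(4q/X_z)\sum_{y\in\Gamma(z)}x_y=4q$. If $X_z=0$, all its terms vanish. This proves (9).

Let $\Pi$ be the set of ordered pairs of adjacent points with equal labels whose vertices have a common positive neighbor. This set does not depend on $\sigma$, and it contains every pair counted in any $P_y$. A dense point satisfies $x_y\beta_y\le\beta\,(x_y/\beta_y)P_y$. Exchanging the order of summation and using (9), we get

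$$\sum_{y\text{ dense}}x_y\beta_y\le4q\beta\sum_{(z,z')\in\Pi}x_zx_{z'} .$$

By (C3), every pair in $\Pi$ has cost $a$. Each edge of $E[S(\sigma)]$ gives at most two pairs of $\Pi\cap(\sigma\times\sigma)$. So Lemmas 3.3(b) and 3.2 yield

$$\mathbb E\sum_{y\text{ dense}}x_y\beta_y\le8q\beta e^aM+O(\eta n)\le q^2\beta e^aN+O(\eta n). \tag{10}$$

*Sparse points.* Let $y$ be a sparse point over $u$. Draw $j$ points independently from $B_y$, choosing $z$ with probability $x_z/\beta_y$. Since activities are at most $1$, two given draws coincide with probability at most $1/\beta$. They are adjacent with probability $P_y/\beta_y^2<1/\beta$.

As $\binom j2\cdot2/\beta\le1/2$, the draws are distinct and pairwise nonadjacent with probability at least $1/2$. They share one label, so in that case they lie over distinct neighbors of $u$. Hence $I_u(\sigma)\ge\beta_y^j/2\ge\beta^j/2$.

Consequently, either $\sigma\in A_u$, or $\sigma$ uses more than $j$ neighbors of $u$. In the second case (4) and (C1) give $x_y\le e^{-(1-\delta)aj}\le j^{-j}$, because $(1-\delta)a\ge b\ge\ln j$. In both cases $x_y\le1$ and $\beta_y\le|B_y|\le d_0$. There are $q$ points over each vertex, so Lemma 3.3(d) gives

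$$\mathbb E\sum_{y\text{ sparse}}x_y\beta_y\le qd_0\sum_u\big(\nu(A_u)+j^{-j}\big)\le3qd_0j^{-j}n+O(\eta n)\le N+O(\eta n). \tag{11}$$

The last step uses $n\le d_0N$, $d_0\le e^j$ and $3q(e^2/j)^j\le1$.

Finally, we combine (6), (7), (8), (10) and (11). Since $\beta=2q^6$ and $e^b=q^{11}$,

$$R^+\le2qe^{-b}(\beta+q^2\beta+1)N+O(\eta n)\le\frac{8N}{q^2}+O(\eta n)\le\frac{\delta N}4+O(\eta n).\qquad\square$$

**Proposition 3.5.** *There is $\eta_0>0$, depending only on $k$ and $\varepsilon$, with the following property. If $\nu$ is $\eta_0$-admissible, then rounding a sample from $\nu$ gives a $k$-balanced induced subgraph of expected order at least $(1-\varepsilon)kW$.*

*Proof.* Lemmas 3.2, 3.3(c) and 3.4 give $R^++R^-\le\delta N/2+O(\eta_0n)$. Since $n\le d_0N$, we can choose $\eta_0$ so that $R^++R^-\le\delta N$.

Put $\theta=kW/N$. By (3), $\theta\le2k/((1-\delta)D)=\delta/(1-\delta)\le1$. By (3) and the inequality of arithmetic and geometric means, $N^2\ge2(1-\delta)^2MW$. By Lemma 2.2, the expected order is at least

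$$(2-\theta)(1-\delta)kW-\frac{2kW^2M}{N^2}\ \ge\ kW\Big(2-3\delta-\frac1{(1-\delta)^2}\Big)\ \ge\ (1-6\delta)kW.$$

Here we used $(1-\delta)^{-2}\le1+3\delta$ for $\delta\le1/10$. As $6\delta\le\varepsilon$, the result follows. □

*Proof of inequality (1).* Let $G$ have arbitrary degrees, and let $G'$ be given by Lemma 2.1. If $G$ has no bad triangle, neither does $G'$. Proposition 3.5 with $\nu=\mu$ gives $v(G,k)\ge v(G',k)\ge(1-\varepsilon)kW(G')$, and this also holds when $G'$ is empty. Taking expectations proves the first inequality of (1), in both settings. The second follows by convexity. □

## 4. A local search approach

We do not need to sample from $\mu$, because Proposition 3.5 applies to every $\eta_0$-admissible distribution. The algorithm has four phases.

**Reduction.** Replace $G$ by the subgraph of Lemma 2.1, and let $n$ now denote its order. If $n=0$, return the empty set.

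**Construction.** Draw a configuration from $\pi$.

**Local search.** Let $J=\lceil Ln/\eta_0^2\rceil$, and choose $i$ uniformly from $\{0,\dots,J-1\}$. Repeat $i$ times: pick a uniform vertex $u$ and apply $K_u$.

**Rounding.** Apply Lemma 2.2 to the final configuration.

The analysis of the third phase is the entropy argument of [10], adapted to our moves.

**Lemma 4.1.** *The distribution of the configuration at the end of the local search is $\eta_0$-admissible.*

*Proof.* Let $\nu_i$ be the distribution after $i$ moves, and let $\Phi_i=\mathrm{KL}(\nu_i\|\mu)$. Since $f\le Ln$ and $\mathbb E_\pi f\ge0$, we have $\Phi_0=\ln Z-\mathbb E_\pi f\le Ln$.

The chain rule for relative entropy gives $\Phi_i=\mathrm{KL}(\nu_i\|\nu_iK_u)+\mathrm{KL}(\nu_iK_u\|\mu)$ for each $u$. By convexity and Pinsker's inequality,

$$\Phi_{i+1}\le\frac1n\sum_u\mathrm{KL}(\nu_iK_u\|\mu)\le\Phi_i-\frac2n\sum_u\|\nu_i-\nu_iK_u\|^2 .$$

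Summing over $i<J$ shows that the average of $\|\nu_i-\nu_iK_u\|^2$ over $i$ and $u$ is at most $Ln/(2J)\le\eta_0^2$. The final distribution is $\nu=\frac1J\sum_{i<J}\nu_i$. By the triangle and Cauchy–Schwarz inequalities, $\sum_u\|\nu-\nu K_u\|\le\eta_0n$.

Moreover, $\Phi_i\le\Phi_0$ for every $i$, so

$$\mathbb E_{\nu_i}f=\ln Z+\mathrm{KL}(\nu_i\|\pi)-\Phi_i\ge\ln Z-\Phi_0=\mathbb E_\pi f.$$

Averaging over $i$ gives $\mathbb E_\nu f\ge\mathbb E_\pi f$. □

A move chooses among at most $(q+1)^{d_0+1}$ possibilities. Their probabilities are rational and depend only on the vertices within distance two of $u$. For fixed $k$ and $\varepsilon$, a move therefore takes constant time in the unit-cost model, and the algorithm takes time $O(n+m)$. Lemma 2.1, Lemma 4.1 and Proposition 3.5 give the stated expected order. This completes the proof of Theorem 1.2.

## 5. Worst-case instances

### 5.1. Clique instances

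Let $Q_{r,h}$ be the complete signed graph with $r$ parts of $h$ vertices, whose edges are negative inside the parts and positive between them. A clusterable subgraph has no bad triangle, so it either lies in one part or meets each part at most once. Therefore

$$v(Q_{r,h},k)\le\max\{k,r\}. \tag{12}$$

*Proof of Theorem 1.3.* The lower bound follows from (1), with $\varepsilon$ arbitrarily small, and from the bound $v(G,k)\ge n/(d^-+1)$ of Section 1.

For the upper bound, let

$$h=\Big\lfloor\min\Big\{\frac{d^++d^-}k,\ d^-\Big\}\Big\rfloor,\qquad P=\min\{\lfloor d^+\rfloor,\ (k-1)h\}.$$

The graphs $Q_{k,h}$ and $Q_{1,kh}$ both have $kh$ vertices, and their positive degrees are $(k-1)h$ and $0$. Take a disjoint union of copies of them with average positive degree $P\le d^+$. Its average negative degree is $kh-1-P$, which is at most $d^-$ for either value of $P$. By (12), each copy contributes at most $k$ vertices to a solution. Hence $\rho_k(d^+,d^-)\le1/h$, as required. □

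Two further examples show the limits of Theorem 1.2.

First, the exact bound $kn/(d+1)$ of the all-negative case fails for every $k\ge4$, even for large $d$. Remove a perfect matching of positive edges from $Q_{2,h}$. The resulting graph is $d$-regular with $n=d+2$. Three vertices of one part and one vertex of the other always span a bad triangle. So $v(G,k)\le\max\{k,4\}=k<kn/(d+1)$.

Second, the graph must be simple. If every two vertices were joined by edges of both signs, then $v(G,k)=1$ for all $k$.

### 5.2. Random instances

By Ramsey's theorem, a complete signed graph on $d+1$ vertices has a clusterable subgraph of order $\Omega(\ln d)$. The next result shows that, when the number of clusters is unrestricted, signed cliques are no longer the worst case.

**Proposition 5.1.** *For every sufficiently large $d$ there is a signed graph $G$, with maximum degree at most $d$ and no bad triangle, in which every clusterable induced subgraph has $O(\ell\,|V(G)|/d)$ vertices, where $\ell=\ln d/\ln\ln d$.*

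*Proof.* Let $\Delta=\lfloor d/8\rfloor$, and let $r$ be the least positive integer with $(2r/e)^{r/2}\ge3\Delta$. Then $r=O(\ell)$. Let $h$ be an even integer that is large in terms of $d$.

Take $\Delta h$ vertices. Give each one, independently, a uniform *word* in $[rh]^r$ and a uniform *color* in $[h]$. Join two vertices by a positive edge if their words agree in some position, and by a negative edge if their colors agree. For a given pair these two events are independent, and each has probability at most $1/h$.

Delete all vertices of degree more than $8\Delta$. Also delete one vertex from each pair joined by both signs, and one from each bad triangle. Each vertex has expected degree at most $2\Delta$, so its degree exceeds $8\Delta$ with probability at most $1/4$. The expected numbers of doubly joined pairs and of bad triangles are at most $\Delta^2$ and $\Delta^3$. For large $h$, the expected number of deleted vertices is thus at most $\Delta h/3$. With probability at least $1/3$, the remaining graph $G$ has at least $\Delta h/2$ vertices.

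A *symbol* is a pair consisting of a position and a value. There are $r^2h$ symbols, and each word uses $r$ of them. Fix a set of $rh/2$ symbols. By the inequality of arithmetic and geometric means, a random word uses only symbols from this set with probability at most $(2r)^{-r}$. So the probability that some $h$ vertices together use at most $rh/2$ symbols is at most

$$\binom{r^2h}{rh/2}\binom{\Delta h}{h}(2r)^{-rh}\le\Big[e\Delta\Big(\frac e{2r}\Big)^{r/2}\Big]^h\le\Big(\frac e3\Big)^h .$$

For large $h$ we can therefore fix an outcome in which $|V(G)|\ge\Delta h/2$ and any $h$ vertices use more than $rh/2$ symbols.

Consider a clusterable induced subgraph of $G$. The vertices of a cluster have distinct colors, so a cluster has at most $h$ vertices. Different clusters use disjoint sets of symbols. Collect the clusters greedily into groups of between $h$ and $2h$ vertices, leaving fewer than $h$ vertices over. Each group uses more than $rh/2$ of the $r^2h$ symbols, so there are fewer than $2r$ groups. The subgraph thus has fewer than $4rh\le8r|V(G)|/\Delta$ vertices. □

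*Proof of Theorem 1.4.* The all-negative clique on $\lfloor d\rfloor+1$ vertices gives $\rho_k(d)\le\rho_k^*(d)\le k/d$. Proposition 5.1 gives $\rho_k^*(d)=O(\ell/d)$ for all $k$. This proves all the upper bounds.

For the lower bounds in (a), fix $\varepsilon$. In each of the two ranges of $k$, the corresponding constant of Theorem 1.2 satisfies $\ln d_0=o(\ln d)$. Hence (1) gives the ratio $(1-\varepsilon-o(1))k/d$, and $\varepsilon$ is arbitrary.

For (b), take $\varepsilon=1/2$. Let $k'=\min\{k,\lfloor c_0\sqrt\ell\rfloor\}$ in the general case, and $k'=\min\{k,\lfloor c_0\ell\rfloor\}$ when there is no bad triangle. If the absolute constant $c_0>0$ is small and $d$ is large, then $k'\ge1$ and the value of $d_0$ for $k'$ is at most $d$. By (1), $v(G,k)\ge v(G,k')\ge k'n/(4d)$. □

## 6. Conclusion

For fixed $k$ and large average degree $d$, each cluster guarantees about $n/d$ vertices, whatever the signs are, and no more can be promised. Values of $v(G,k)$ up to this level therefore say nothing about the structural balance of a network. A linear-time local search reaches the level in expectation. Its constants are far too large for practice, although it suggests heuristics that use extra labels and tolerate violated edges until a final rounding step.

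For signed graphs with no bad triangle, we determined the order of the worst case for every $k$. For general signed graphs we did so only for $k=O(\sqrt\ell)$, and for unrestricted $k$ our bounds differ by a factor of order $\sqrt\ell$. The loss comes from property (C3), which in setting (I) forces the base cost of a positive edge to exceed the surcharge of a wrong negative edge. We conjecture that $\rho_k(d)$ has order $\min\{k,\ell\}/d$ for all $k$.
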